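# A Short Proof of Distributional Convergence and Bias Expansion for Constant Stepsize Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie showed that asynchronous Q-learning with a constant stepsize $\alpha$ converges geometrically in Wasserstein distance, satisfies a central limit theorem, and has an asymptotic bias that is linear in $\alpha$ to leading order. We give short, self-contained proofs of all three theorems. Our starting point is a deterministic bound on the Lipschitz constant of a block of updates, in terms of the number of visits to the least visited state-action pair. This bound yields both the convergence rate and every moment of the stationary error, with no Lyapunov function and no prior error bound for Q-learning. The argument allows a wider range of stepsizes, removes the logarithms from the bias remainder, and expands the bias to any order.

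## 1 Introduction

Q-learning is a stochastic approximation (SA) method for solving the Bellman optimality equation from one sampled trajectory. With a constant stepsize $\alpha$, its iterates $q_k$ keep fluctuating around the optimal Q-function $q^*$. One therefore asks whether they have a limit law, how fast they approach it, and how far its mean lies from $q^*$.

Zhang and Xie [1] answered these questions. Their convergence proof sandwiches the difference of two runs between auxiliary recursions and applies the mean-square error theorem of Chen et al. [2]. That theorem rests on a drift analysis of a generalized Moreau envelope. The limit is then obtained from a Cauchy sequence in Wasserstein space. Their bias expansion requires a second drift analysis, for the fourth moment, followed by a system of equations for the time-reversed chain.

In this paper we prove their three theorems directly.

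- **Convergence.** We obtain the rate of [1] under a weaker stepsize condition, and a variance bound free of logarithms (Theorem 1).
- **Central limit theorem (CLT).** We prove the functional CLT from every initial point, rather than almost every one (Theorem 2).
- **Bias.** We show that $\mathbb E q_\infty=q^*+\alpha B+\mathcal O(\alpha^2)$ with the vector $B$ of [1]. The same computation gives all higher-order terms (Theorem 3).

The simplification comes from contracting the random update maps themselves, instead of their mean. An analysis of the mean operator must control a noise term that depends on both the iterate and the Markovian data. Our contraction and moment estimates involve only sums $\sum_k f(x_k)$ of two *fixed* functions of the finite data chain. Beyond basic facts on Markov chains, we use only the Azuma–Hoeffding inequality and, for Theorem 2, the martingale functional CLT.

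### 1.1 Related Work

**Q-learning.** The problem, the results being reproved, the coupling through a common data stream, and the linearization at $q^*$ all come from [1]. It is classical that asynchronous iterations contract once every coordinate has been updated [3, 4, 5], and visit counts are central in [6]. Lemma 1 below is a version of this idea for the difference of two runs.

Among recent papers, Peng [7] proves sharp high-probability error bounds using Bellman envelopes and a reverse-time particle. Zhang and Xie [8] identify the limit of $(q_\infty-q^*)/\sqrt\alpha$ through a sequence of auxiliary recursions, also when optimal actions are tied. In particular, the logarithm-free $\sqrt\alpha$ scale of the stationary error is known.

**Stochastic approximation.** The work closest in aim is that of Chandak [9], who replaces the Moreau envelope by an averaged noise sequence, auxiliary iterates and an induction. It gives error bounds for general contractive SA with martingale difference noise and diminishing stepsizes. Our argument is specific to Q-learning, but it covers Markovian data and needs no estimate of iterate-dependent noise.

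Several of our other tools are borrowed. Windows of length of order $1/\alpha$ belong to the ODE method [10], and stability of the random update maps underlies the analysis of linear SA in [11]. We construct the stationary process by Loynes' monotone scheme [12]; see [13] for iterated random maps in general. The CLT uses the martingale decomposition of Gordin and Lifšic [14]. Poisson's equation is used to compute the bias of smooth SA in [15, 16], and [17] also treats the smooth nonlinear case. For linear SA, the expansion to all orders is due to Huo, Chen and Xie [18].

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,T,r,\gamma)$ be a finite Markov decision process with rewards in $[0,r_{\max}]$, discount factor $\gamma\in(0,1)$, and $d=|\mathcal S||\mathcal A|\ge2$. We write $\|\cdot\|$ for the $\ell_\infty$ norm on $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $e_{s,a}$ for the coordinate vectors. For a random vector $Z$, let $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$.

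**Behavior policy.** A fixed stationary policy generates the data $x_k=(s_k,a_k,s_{k+1})$. These form a Markov chain with kernel $P$ on $\mathcal X=\{(s,a,s'):T(s'|s,a)>0\}$.

**Assumption 1.** *The chain is irreducible and aperiodic, and $x_0$ follows its stationary law $\mu_{\mathcal X}$.*

We have $\mu_{\mathcal X}(s,a,s')=\mu_{\mathcal S}(s,a)T(s'|s,a)$, where $\mu_{\mathcal S}$ is the state-action marginal. Set
$$\mu_{\min}=\min_{s,a}\mu_{\mathcal S}(s,a),\qquad \beta=1-(1-\gamma)\mu_{\min},\qquad \eta=1-\frac{(1-\beta)\alpha}{2}.$$
Let $t_\delta=\min\{k\ge0:\max_x\|P^k(x,\cdot)-\mu_{\mathcal X}\|_{TV}\le\delta\}$ and $\tau=t_{1/4}\ge1$. We write $\mathbb E_x$ for expectation when the chain starts at $x$.

**Q-learning.** The recursion is $q_{k+1}=q_k+\alpha F(x_k,q_k)$, where for $x=(s,a,s')$,
$$F(x,q)=\Big(r(s,a)+\gamma\max_{a'}q(s',a')-q(s,a)\Big)e_{s,a}.$$
As in [1], $q_0$ may depend on $x_0$, but given $x_0$ it is independent of the other data. Each map $F(x,\cdot)$ is $2$-Lipschitz for $\|\cdot\|$. Only the bias expansion needs the next assumption.

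**Assumption 2.** *There are actions $a_s^*$ and a number $\Delta>0$ such that $q^*(s,a_s^*)-q^*(s,a)\ge2\Delta$ for all $s$ and all $a\ne a_s^*$.*

**Additional notation.** For a vector- or matrix-valued function $f$ on $\mathcal X$, let $\bar f$ be its mean under $\mu_{\mathcal X}$. Call $f$ *centered* if $\bar f=0$. For centered $f$, we have $P^\tau f(x)=\sum_y(P^\tau(x,y)-\mu_{\mathcal X}(y))f(y)$, and the coefficients have absolute sum at most $1/2$. Since $P$ preserves centering, in any norm
$$\max_x\|P^lf(x)\|\le2^{-\lfloor l/\tau\rfloor}\max_x\|f(x)\|.\tag{1}$$
Hence, for centered $f$,
$$\widehat f:=\sum_{l\ge1}P^lf\quad\text{converges, and}\quad P(f+\widehat f)=\widehat f.\tag{2}$$

Let $b(x)=F(x,q^*)$ and $v^*(s)=\max_aq^*(s,a)\in[0,\|q^*\|]$. By the Bellman equation,
$$b(s,a,s')=\gamma\Big(v^*(s')-\sum_uT(u|s,a)v^*(u)\Big)e_{s,a}.$$
Thus $b$ is centered and $|b(x)|\le\|q^*\|$. Constants in $\mathcal O(\cdot)$ never depend on $\alpha$.

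## 3 Main Results

Throughout, the stepsize $\alpha>0$ satisfies
$$\alpha\tau\le\mu_{\min}^2/400.\tag{3}$$
The condition in [1] is $\alpha t_\alpha\le c_0(1-\beta)^2/\log d$ for a numerical constant $c_0$, with $t_\alpha\ge1$ understood. It implies (3) whenever $c_0\le1/600$. Indeed, it then forces $\alpha\le1/4$, so that $\tau\le t_\alpha$, and we have $1-\beta\le\mu_{\min}$ and $600\log d\ge400$.

### 3.1 Stationary Distribution and Convergence Rate

Let $W_2$ be the Wasserstein 2-distance for $\|\cdot\|$. Let $\bar W_2$ be the one for the metric $(\mathbf 1\{x\ne x'\}+\|q-q'\|^2)^{1/2}$ on $\mathcal X\times\mathbb R^d$.

**Theorem 1.** *Suppose that Assumption 1 and (3) hold.*

1. *The chain $(x_k,q_k)$ has a unique stationary distribution $\bar\mu$, and converges weakly to it for every law of $q_0$. Write $(x_\infty,q_\infty)\sim\bar\mu$.*
2. *If $\mathbb E\|q_0\|^2<\infty$, then for all $k\ge0$,*
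$$W_2^2\big(\mathcal L(q_k),\mathcal L(q_\infty)\big)\le\bar W_2^2\big(\mathcal L(x_k,q_k),\bar\mu\big)\le4\eta^k\big(\mathbb E\|q_0\|^2+\mathbb E\|q_\infty\|^2\big).$$
3. *For each fixed $p\ge2$, $\|q_\infty-q^*\|_{L^p}=\mathcal O(\sqrt\alpha)$. Moreover,*
$$\mathbb E\|q_\infty-q^*\|^2\le\frac{1600\,\|q^*\|^2}{(1-\beta)^2}\,\alpha\tau.\tag{4}$$

Part 2 improves the factor $24\eta^{k-t_\alpha}$ of [1]. Inequality (4) bounds every entry of the covariance matrix of $q_\infty$. It therefore implies the variance bound $c_Q\,\alpha t_\alpha\log d/(1-\beta)^2$ of [1], with $c_Q=912e(3\|q^*\|+r_{\max})^2$.

The January 2024 version of [1] prints $c_Q$ without the square. The square is needed, since multiplying the rewards by $\lambda$ multiplies the variance by $\lambda^2$ and leaves the stepsize condition unchanged.

### 3.2 Central Limit Theorem

Let $S_k=\sum_{j<k}(q_j-\mathbb Eq_\infty)$, and let $\mathbf B$ be a standard Brownian motion in $\mathbb R^d$.

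**Theorem 2.** *In the setting of Theorem 1, the limit $\Sigma=\lim_k k^{-1}\mathbb E_{\bar\mu}[S_kS_k^\top]$ exists. From every initial point $(x_0,q_0)$, the process $(k^{-1/2}S_{\lfloor kt\rfloor})_{t\in[0,1]}$ converges weakly in Skorokhod space to $\Sigma^{1/2}\mathbf B$. In particular, $k^{-1/2}S_k\Rightarrow\mathcal N(0,\Sigma)$.*

### 3.3 Bias Expansion

Under Assumption 2, define for $x=(s,a,s')$
$$A(x)=e_{s,a}\big(\gamma e_{s',a^*_{s'}}-e_{s,a}\big)^\top.$$
Its mean is $\bar A=-\operatorname{diag}(\mu_{\mathcal S})(I-\gamma P^*)$, where $P^*$ is the state-action transition matrix of the optimal policy. Hence $\bar A$ is invertible.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and (3) hold. Then*
$$\mathbb Eq_\infty=q^*+\alpha B+\mathcal O(\alpha^2),\qquad B=-\bar A^{-1}\sum_{l\ge1}\mathbb E\big[A(x_l)b(x_0)\big].\tag{5}$$
*More generally, there are vectors $B_1=B,B_2,\dots$, independent of $\alpha$, such that for each fixed $m\ge1$,*
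$$\mathbb Eq_\infty=q^*+\sum_{j=1}^m\alpha^jB_j+\mathcal O(\alpha^{m+1}).$$

The vector $B$ is the coefficient found in [1], as we check at the end of Appendix C. The remainder there is $\mathcal O(\alpha^2+\alpha^2t_{\alpha^2}^2)$. By (5), the Richardson–Romberg combination satisfies $2\mathbb Eq_\infty^{(\alpha)}-\mathbb Eq_\infty^{(2\alpha)}=q^*+\mathcal O(\alpha^2)$, with no logarithmic factor.

## 4 Proof Outline

### 4.1 Convergence and Moments

Take a block of about $1/(4\alpha)$ steps. By a variance bound, even the least visited pair receives on average a fixed fraction of $\mu_{\min}/\alpha$ visits. The block therefore shrinks distances on average by a factor $1-(1-\beta)/10$, which gives geometric convergence.

A run started at $q^*$ moves only $\mathcal O(\sqrt\alpha)$ during one block. In stationarity this displacement must balance the contraction. The stationary error is therefore $\mathcal O(\sqrt\alpha/(1-\beta))$ in every $L^p$. Appendix A gives the details, and Appendix B deduces the CLT.

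### 4.2 Bias Expansion

The update is exactly affine within distance $\Delta$ of $q^*$. By the moment bounds, the region outside contributes less than any power of $\alpha$. Stationarity and (2) then turn any expression $\mathbb E[M(x_\infty)(q_\infty-q^*)]$ into $\alpha$ times the sum of a constant and another expression of the same form. Each use of this identity produces one term of the expansion (Appendix C).

## 5 Conclusions

The convergence, CLT and bias theorems of [1] follow from one pathwise Lipschitz bound and elementary estimates for finite Markov chains. The argument uses the fact that every tabular update is nonexpansive in $\ell_\infty$, so it does not directly cover function approximation. Assumption 2 cannot simply be dropped from Theorem 3, because tied optimal actions can produce a bias of order $\sqrt\alpha$ [8].

## References

[1] Y. Zhang and Q. Xie. Constant stepsize Q-learning: distributional convergence, bias and extrapolation. arXiv:2401.13884, 2024.

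[2] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. Preprint, 2021.

[3] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 1994.

[4] E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research* 5, 2003.

[5] C. L. Beck and R. Srikant. Error bounds for constant step-size Q-learning. *Systems & Control Letters* 61, 2012.

[6] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *NeurIPS*, 2020.

[7] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[8] Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

[9] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

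[10] V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization* 38, 2000.

[11] A. Durmus, E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai. On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning. arXiv:2102.00185, 2021.

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society* 58, 1962.

[13] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review* 41, 1999.

[14] M. I. Gordin and B. A. Lifšic. The central limit theorem for stationary Markov processes. *Soviet Mathematics Doklady* 19, 1978.

[15] C. K. Lauand, I. Kontoyiannis and S. Meyn. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944.

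[16] S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

[17] D. Huo, Y. Zhang, Y. Chen and Q. Xie. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732, 2024.

[18] D. Huo, Y. Chen and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

[19] P. Billingsley. *Convergence of Probability Measures*, 2nd edition. Wiley, 1999.

## Appendix A. Proof of Theorem 1

Extend the data to a two-sided stationary chain $(x_k)_{k\in\mathbb Z}$. For $j\le k$, let $\Phi_{j,k}(q)$ be the iterate at time $k$ of the run started from $q$ at time $j$. Let $L_{j,k}$ be the Lipschitz constant of $\Phi_{j,k}$ for $\|\cdot\|$. Both depend on the data only through $x_j,\dots,x_{k-1}$.

Fix the block length $n=\lfloor1/(4\alpha)\rfloor$. By (3), $1/5\le\alpha n\le1/4$.

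### A.1 Contraction over a Block

**Lemma 1.** *If every state-action pair is updated at least $N\ge0$ times during steps $j,\dots,k-1$, then*
$$L_{j,k}\le\gamma+(1-\gamma)(1-\alpha)^N\le1.$$

*Proof.* Let $v_t$ be the difference of two runs on the same data, and let $\delta=\|v_j\|$. An update of coordinate $i$ leaves the other coordinates unchanged and gives
$$|v_{t+1}(i)|\le(1-\alpha)|v_t(i)|+\alpha\gamma\|v_t\|.$$
Hence $\|v_t\|\le\delta$ for all $t\ge j$, and each update of $i$ satisfies
$$|v_{t+1}(i)|-\gamma\delta\le(1-\alpha)\big(|v_t(i)|-\gamma\delta\big).$$
After at least $N$ such updates, $|v_k(i)|-\gamma\delta\le(1-\alpha)^N(1-\gamma)\delta$. ∎

The next estimate is standard.

**Lemma 2.** *Let $f:\mathcal X\to\mathbb R^d$ be centered with $|f|\le c$, and let $U_k=\sum_{j=0}^{k-1}f(x_j)$. For any law of $x_0$, we have $\mathbb E|U_k|^2\le4c^2\tau k$, and $\|U_k\|_{L^p}=\mathcal O(\sqrt k)$ for each fixed $p\ge2$.*

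*Proof.* Expanding the square and using (1),
$$\mathbb E|U_k|^2\le2\sum_{j=0}^{k-1}\sum_{l\ge0}\mathbb E\big[|f(x_j)|\,|P^lf(x_j)|\big]\le4c^2\tau k.$$
Next, let $h=f+\widehat f$. By (2), $f=h-Ph$, so
$$U_k=h(x_0)-h(x_k)+\sum_{j=0}^{k-1}\big(h(x_{j+1})-Ph(x_j)\big).$$
Each coordinate of the last sum is a martingale with increments bounded by a constant $C$. By the Azuma–Hoeffding inequality, its absolute value exceeds $t\sqrt k$ with probability at most $2e^{-t^2/(2C^2)}$. Integrating this tail gives the $L^p$ bound. ∎

**Proposition 1.** *For all $x\in\mathcal X$ and $k\ge0$,*
$$\mathbb E_xL_{0,n}\le1-\frac{1-\beta}{10}\qquad\text{and}\qquad\mathbb E_xL_{0,k}\le2\eta^k.$$

*Proof.* Let $N$ be the smallest number of visits to a state-action pair during steps $0,\dots,n-1$. Apply Lemma 2 to $f(s,a,s')=e_{s,a}-\mu_{\mathcal S}$, for which $|f|^2\le2$. Since $N\ge n\mu_{\min}-|U_n|$ and $8\tau/n\le40\alpha\tau\le\mu_{\min}^2/9$,
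$$\mathbb E_xN\ge n\mu_{\min}-\sqrt{8\tau n}\ge\tfrac23n\mu_{\min}.$$
As $\alpha N\le1/4$, we have $(1-\alpha)^N\le(1+\alpha N)^{-1}\le1-\tfrac45\alpha N$. Lemma 1 now gives
$$\mathbb E_xL_{0,n}\le1-\tfrac45(1-\gamma)\alpha\,\mathbb E_xN\le1-\tfrac12\alpha n(1-\beta).$$
This proves the first claim, because $\alpha n\ge1/5$.

By Bernoulli's inequality, $\eta^n\ge1-\tfrac12\alpha n(1-\beta)\ge\tfrac12$. Lipschitz constants are submultiplicative, and an incomplete block has constant at most $1$. The Markov property at times $n,2n,\dots$ therefore gives
$$\mathbb E_xL_{0,k}\le\eta^{n\lfloor k/n\rfloor}\le\eta^{k-n}\le2\eta^k.\qquad∎$$

### A.2 Existence, Uniqueness and Convergence Rate

Let $R=r_{\max}/(1-\gamma)$ and $\mathcal K=[0,R]^d$. Each update is continuous, preserves the coordinatewise order, and maps $\mathcal K$ into itself. Since $\Phi_{j-1,j}(0)\ge0$, we have $\Phi_{j-1,k}(0)\ge\Phi_{j,k}(0)$. Thus the monotone limit
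$$Q_k=\lim_{j\to-\infty}\Phi_{j,k}(0)\in\mathcal K$$
exists and satisfies $Q_{k+1}=Q_k+\alpha F(x_k,Q_k)$. It is a fixed measurable function of $(x_{k-1},x_{k-2},\dots)$. Hence $(x_k,Q_k)$ is a stationary, ergodic version of the joint chain. Let $\bar\mu=\mathcal L(x_0,Q_0)$.

Run $q_k$ on the same data, so that
$$\|q_k-Q_k\|\le L_{0,k}\|q_0-Q_0\|.\tag{6}$$
By Proposition 1, the right side tends to $0$ in probability, which gives weak convergence to $\bar\mu$. Any stationary distribution has first marginal $\mu_{\mathcal X}$. It is therefore an admissible initial law, and so it equals $\bar\mu$. This proves part 1.

Given $x_0$, the variable $L_{0,k}$ is independent of $(q_0,Q_0)$. Squaring (6) and using $L_{0,k}^2\le L_{0,k}$,
$$\mathbb E\|q_k-Q_k\|^2\le2\eta^k\,\mathbb E\|q_0-Q_0\|^2\le4\eta^k\big(\mathbb E\|q_0\|^2+\mathbb E\|Q_0\|^2\big).$$
The two processes share $x_k$, so part 2 follows.

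### A.3 Moments of the Stationary Error

Fix $p\ge2$ and let $\sigma_p=\max_{k\le n}\|\sum_{j=0}^{k-1}b(x_j)\|_{L^p}$. Consider the displacement $y_k=\Phi_{0,k}(q^*)-q^*$ of a run started at $q^*$. Since $F(x,\cdot)$ is $2$-Lipschitz,
$$\|y_k\|\le\alpha\Big\|\sum_{j=0}^{k-1}b(x_j)\Big\|+2\alpha\sum_{j=0}^{k-1}\|y_j\|.$$
Take $L^p$ norms and maximize over $k\le n$. As $2\alpha n\le1/2$, this gives $\max_{k\le n}\|y_k\|_{L^p}\le2\alpha\sigma_p$.

Comparing the stationary run with the run started at $q^*$, we get
$$\|Q_n-q^*\|\le L_{0,n}\|Q_0-q^*\|+\|y_n\|.$$
Both $Q_n-q^*$ and $Q_0-q^*$ have the same finite $L^p$ norm, say $\varepsilon_p$. Condition on $(x_0,Q_0)$, and use $L_{0,n}^p\le L_{0,n}$ and Proposition 1:
$$\varepsilon_p\le\Big(1-\frac{1-\beta}{10}\Big)^{1/p}\varepsilon_p+2\alpha\sigma_p\le\Big(1-\frac{1-\beta}{10p}\Big)\varepsilon_p+2\alpha\sigma_p.$$
Therefore
$$\varepsilon_p\le\frac{20p\,\alpha\sigma_p}{1-\beta}.$$
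Lemma 2 with $f=b$ gives $\sigma_p=\mathcal O(\sqrt n)=\mathcal O(\alpha^{-1/2})$ and $\sigma_2^2\le4\|q^*\|^2\tau n\le\|q^*\|^2\tau/\alpha$. Both claims of part 3 follow. ∎

## Appendix B. Proof of Theorem 2

We use the martingale functional CLT in the following form. If $(D_j)$ is a stationary, ergodic, square-integrable martingale difference sequence in $\mathbb R^d$, then $(k^{-1/2}\sum_{1\le j\le kt}D_j)_{t\in[0,1]}$ converges weakly to $\Sigma^{1/2}\mathbf B$, where $\Sigma=\mathbb E[D_1D_1^\top]$. This is [19, Theorem 18.3], extended to vectors by the Cramér–Wold device.

**Stationary start.** For $(x,q)\in\mathcal X\times\mathcal K$, let $g_k(x,q)=\mathbb E_x\Phi_{0,k}(q)-\mathbb Eq_\infty$. Put $j=\lfloor k/2\rfloor$ and $h(y)=\mathbb E_y\Phi_{0,k-j}(0)\in\mathcal K$. Resetting the iterate to $0$ at time $j$ changes its value at time $k$ by at most $RL_{j,k}$. By Proposition 1,
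$$\|\mathbb E_x\Phi_{0,k}(q)-P^jh(x)\|\le2R\eta^{k-j}.$$
Averaging over $\bar\mu$ gives $\|\mathbb Eq_\infty-\bar h\|\le2R\eta^{k-j}$. Together with (1), applied to $h-\bar h$, these bounds yield
$$\|g_k(x,q)\|\le4R\eta^{k-j}+R\,2^{-\lfloor j/\tau\rfloor}.$$
Thus $g=\sum_{k\ge0}g_k$ converges uniformly and is bounded.

Let $Z_k=(x_k,Q_k)$. By the Markov property, $g(Z_k)-\mathbb E[g(Z_{k+1})\mid Z_k]=Q_k-\mathbb Eq_\infty$. For the stationary run we therefore have
$$S_k=g(Z_0)-g(Z_k)+\sum_{j=1}^kD_j,\qquad D_j=g(Z_j)-\mathbb E[g(Z_j)\mid Z_{j-1}].$$
The $D_j$ are bounded, stationary and ergodic martingale differences. Since $g$ is bounded, both the covariance limit and the functional CLT follow, with $\Sigma=\mathbb E[D_1D_1^\top]$.

**Arbitrary start.** Start a second data chain at $x$. Run it independently of the stationary one until they first meet, at time $\zeta$, and let them agree afterwards. The chain is finite, irreducible and aperiodic, so $\zeta<\infty$ almost surely. Let $q'_k$ be the iterates driven by the second chain from an arbitrary $q\in\mathbb R^d$. Then
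$$\|q'_k-Q_k\|\le L_{\zeta,k}\|q'_\zeta-Q_\zeta\|\qquad(k\ge\zeta).$$
By Proposition 1, almost surely $\sum_{k\ge j}L_{j,k}<\infty$ for all $j$ simultaneously. Hence $\sum_k\|q'_k-Q_k\|<\infty$ almost surely, and the two rescaled partial sum processes have the same limit. ∎

## Appendix C. Proof of Theorem 3

Fix $m\ge1$ and let $w_k=Q_k-q^*$.

### C.1 Step 1: Linearization

If $\|w_0\|\le\Delta$, then $a_s^*$ maximizes $Q_0(s,\cdot)$ for every $s$. The remainder $\rho$ defined by
$$F(x_0,Q_0)=b(x_0)+A(x_0)w_0+\rho\tag{7}$$
vanishes on this event, and it always satisfies $\|\rho\|\le4\|w_0\|$. By part 3 of Theorem 1 with $p=2m+2$,
$$\mathbb E\|\rho\|\le4\Delta^{1-p}\,\mathbb E\|w_0\|^p=\mathcal O(\alpha^{m+1}).$$
Stationarity gives $\mathbb EF(x_0,Q_0)=0$. Since $b$ is centered, taking expectations in (7) yields
$$\mathbb E[A(x_0)w_0]=\mathcal O(\alpha^{m+1}).\tag{8}$$

### C.2 Step 2: A Stationarity Identity

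Let $C:\mathcal X\to\mathbb R^{d\times d}$ be centered. The vector $w_1=w_0+\alpha F(x_0,Q_0)$ is determined by $(x_0,Q_0)$. By stationarity and (2),
$$\mathbb E\big[(C+\widehat C)(x_0)\,w_0\big]=\mathbb E\big[(C+\widehat C)(x_1)\,w_1\big]=\mathbb E\big[\widehat C(x_0)\,w_1\big].$$
Subtracting $\mathbb E[\widehat C(x_0)w_0]$ from both ends gives
$$\mathbb E[C(x_0)w_0]=\alpha\,\mathbb E\big[\widehat C(x_0)F(x_0,Q_0)\big].\tag{9}$$

### C.3 Step 3: Iteration

Starting from $M_1\equiv I$, define
$$C_j=M_j-\bar M_j\bar A^{-1}A,\qquad M_{j+1}=\widehat C_jA,\qquad B_j=\mathbb E\big[\widehat C_j(x_0)b(x_0)\big],$$
where products are pointwise in $x$. Each $C_j$ is centered, and none of these objects depends on $\alpha$.

Let $u_j=\mathbb E[M_j(x_0)w_0]$. By (8), $u_j=\mathbb E[C_j(x_0)w_0]+\mathcal O(\alpha^{m+1})$. Applying (9) and then (7),
$$u_j=\alpha B_j+\alpha u_{j+1}+\mathcal O(\alpha^{m+1}).$$
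We have $u_1=\mathbb Eq_\infty-q^*$, and $u_{m+2}=\mathcal O(1)$ because $Q_0\in\mathcal K$. Using the recursion for $j=1,\dots,m+1$ gives
$$\mathbb Eq_\infty-q^*=\sum_{j=1}^m\alpha^jB_j+\mathcal O(\alpha^{m+1}).$$
Finally, $C_1=I-\bar A^{-1}A$ and $b$ is centered, so
$$B_1=\sum_{l\ge1}\mathbb E\big[C_1(x_l)b(x_0)\big]=-\bar A^{-1}\sum_{l\ge1}\mathbb E\big[A(x_l)b(x_0)\big]=B.\qquad∎$$

**Agreement with [1].** Let $P_{\rm rev}$ be the time-reversed kernel and let $\Pi f=\bar f$. In our notation, the coefficient in [1] is $-\bar A^{-1}\mathbb E[A(x_0)\psi(x_0)]$, where
$$\psi=(I-P_{\rm rev}+\Pi)^{-1}(P_{\rm rev}-\Pi)b=\sum_{l\ge1}P_{\rm rev}^lb.$$
Since $\mathbb E[A(x_0)P_{\rm rev}^lb(x_0)]=\mathbb E[A(x_0)b(x_{-l})]=\mathbb E[A(x_l)b(x_0)]$, this coefficient equals the vector $B$ in (5).
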